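\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ds}{\boldsymbol{s}}

\title{Privacy Amplification by Shuffling\\ with Bounded Independence: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Shenfeld recently reduced the privacy of a uniformly random shuffle to that of random allocation. In their analysis a $p$-fraction of the responses are clones of the null response, so only about $(1-p)n$ entries of the permutation affect the output. Their bounds therefore extend to permutations that are approximately $k$-wise uniform for $k\approx(1-p)n$.

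We determine how far $k$ can be lowered. For every dominating pair there is a sharp threshold at $k=(1-p_*)n$, where $p_*$ is an explicit average of harmonic means of the likelihood ratio. Above it, every adaptive algorithm has essentially the same output distribution as under a uniform shuffle. Below it, amplification can disappear entirely, even when the $k$-wise marginals are exponentially close to uniform. For Gaussian noise of scale $\sigma$ the threshold is about $0.55n$ at $\sigma=1$ and $(1+o(1))n/\sigma^2$ at high noise. For pure differential privacy with large $\eps_0$, the clone probability $e^{-\eps_0}$ is asymptotically equal to $p_*$. Exactly uniform marginals have a different threshold, which we show to be $\Theta(n/(\sigma^2\ln\sigma))$ at high noise.
\end{abstract}

\section{Introduction}
Many private learning algorithms permute their $n$ data elements and then feed them in order to a differentially private (DP) step. Keeping the order secret can make the whole pass much more private than a single step \cite{EFMRTT19,CSUZZ19,BBGN19,FMT21}. Feldman and Shenfeld \cite{FS26} analyze this amplification through \emph{random allocation}, in which each element picks its step independently. For Gaussian noise with $\sigma=\Omega(\sqrt{\ln(n/\delta)})$ and $\ln(n/\delta)=O(\sqrt n)$, they obtain the optimal rate $\eps=O(\sqrt{\ln(1/\delta)}/(\sigma\sqrt n))$.

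As they point out, the step of any one element is uniform in both schemes, and the difficulty lies in the dependence between elements. Their theorem treats the dependence of a uniformly random permutation, but their argument needs less. With probability $p$ each response is a \emph{clone}, a sample that does not depend on the element being processed. The output thus depends on about $(1-p)n$ entries of the permutation, and it suffices that slightly more than this many entries look jointly uniform. Guarantees of this form are standard for shuffles that compute their entries on demand \cite{KNR09,HMR12}.

How far can this be pushed? For Gaussian noise $\ln(1/p)\approx\sqrt{2\ln(n/\delta)}/\sigma$, so at constant noise the clone argument needs $(1-o(1))n$ jointly uniform entries. On the other hand, the privacy loss of random allocation is governed by a sum of independent terms, and tail bounds for such sums often need only logarithmic independence. We show that the answer lies between these extremes, and we find its leading constant.

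\subsection{Our contributions}
We work in the model of \cite{FS26}: zero-out adjacency, one element per step, and an adaptive algorithm whose steps are dominated by a pair $(P,Q)$. A distribution over permutations is \emph{$(k,\gamma)$-uniform} if any $k$ entries are within total variation distance $\gamma$ of those of a uniform permutation.

\paragraph{A sharp threshold for every dominating pair.}
Let $\ell$ be the quantile function of the likelihood ratio $dP/dQ$ under $Q$, and set
\begin{equation}\label{eq:pstar}
 p_*\coloneqq\int_0^1\frac{2\,\ell(u)\,\ell(1-u)}{\ell(u)+\ell(1-u)}\,du,
 \qquad \eta\coloneqq1-p_*.
\end{equation}
Replacing the uniform shuffle by a $(k,\gamma)$-uniform one changes the output distribution by at most $\sqrt{\gamma+\PP(\Bin(n,\eta)>k)}$ in total variation (Theorem~\ref{thm:upper}). The bounds and the accountant of \cite{FS26} therefore apply once $k$ slightly exceeds $\eta n$ and $\gamma$ is small.

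This is optimal. For every fixed $a<\eta$ and large $n$, we construct an $(an,e^{-\Omega(n)})$-uniform shuffle whose privacy profile is that of a single step, up to an exponentially small error (Theorem~\ref{thm:lower}). The algorithm in this example is non-adaptive, and the step of the distinguished element is exactly uniform. In the Gaussian case it is one-dimensional, with the common elements split between $+1$ and $-1$. Hence an argument that uses only the approximate uniformity of $an$ entries cannot prove any amplification.

\paragraph{Exactly uniform marginals.}
An exponentially small $\gamma$ is not the same as $\gamma=0$. For the Gaussian mechanism with $\sigma\ge4$, exact $k$-wise uniformity suffices at $k=O(n/(\sigma^2\ln\sigma))$, in every dimension and for adaptive algorithms. Below a constant multiple of this value it can again give no amplification (Theorem~\ref{thm:gauss}). Table~\ref{tab:summary} compares the bounds.

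\begin{table}[h]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & Gaussian, $\sigma=1$ & Gaussian, large $\sigma$ & Pure DP, small $\eps_0$\\
\midrule
Sufficient via clones & $1-o(1)$ & $O(\sqrt{\ln(n/\delta)}/\sigma)$ & $(1+o(1))\eps_0$\\
Threshold, approximate marginals & $0.55\ldots$ & $(1+o(1))/\sigma^2$ & $(1+o(1))\eps_0^2$\\
Threshold, exact marginals & $\Theta(1)$ & $\Theta(1/(\sigma^2\ln\sigma))$ & $\Theta(\eps_0^2/\ln(1/\eps_0))$\\
\bottomrule
\end{tabular}
\caption{The fraction $k/n$ of entries that must be jointly uniform, when $\eta n\gg\ln(n/\delta)$.}\label{tab:summary}
\end{table}

Our results weaken the hypothesis of \cite{FS26} and do not change its bounds for a uniform shuffle. We leave open the leading constant for exact marginals and the threshold for larger batches.

\subsection{Related work}
\paragraph{Shuffling.}
The clone decomposition in \cite{FS26} develops those in \cite{BBGN19,FMT21}. The lower bounds in \cite{CGKKMSZ24,FS26} concern the uniform shuffle. Amplification is also known for differentially oblivious shufflers \cite{ZS22}, imperfect shufflers \cite{GKMNZ23}, and the alternating shuffler \cite{BBG23}. These works constrain the law of the whole permutation or study a particular protocol. We know of no earlier threshold for amplification under bounded independence.

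\paragraph{Techniques.}
Lemma~\ref{lem:erasure} is an adaptive, second-moment form of the comparison with erasure channels of Polyanskiy and Wu \cite{PW17} (see also \cite{MP18}). The reduction to two inputs in Lemma~\ref{lem:step} is due to Ordentlich and Polyanskiy \cite{OP22}. Our approximate counterexample adapts wiretap codes to permutations, using the prefix channel of Csisz\'ar and K\"orner \cite{CK78} and the soft-covering argument of Goldfeld, Cuff and Permuter \cite{GCP16}. The exact counterexample uses small sample spaces as in \cite{KM94}. Theorem~\ref{thm:exact} is inspired by work on bounded independence plus noise \cite{HLV18}, especially the decomposition of Forbes and Kelley \cite{FK18}. Our algorithms have unbounded memory and their inputs do not form a product space, so those results do not apply directly.

\section{Preliminaries}
Logarithms are natural and output spaces are standard Borel. We use the inequalities of Hoeffding and Bernstein in their usual forms \cite{BLM13}.

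\subsection{Algorithms, adjacency and samplers}
An algorithm $M$ takes an element $x$, possibly the null element $\bot$, and the \emph{view} $v$ of earlier responses, and returns a sample from $M(x,v)$. Write $Q_v\coloneqq M(\bot,v)$. A \emph{sampler} $\Pi$ is a distribution over permutations of $[n]$, and $\U$ is the uniform sampler. On an ordered dataset $\ds=(x_1,\ldots,x_n)$, the algorithm $\Sh_\Pi(M)$ draws $\pi\sim\Pi$ and releases $Y=(Y_1,\ldots,Y_n)$, where $Y_t\sim M(x_{\pi(t)},Y_{<t})$. We denote the law of $Y$ by $\Sh_\Pi(M;\ds)$. Adjacent datasets differ by replacing one entry with $\bot$.

\begin{definition}[Bounded independence \cite{KNR09}]
A sampler is \emph{$(k,\gamma)$-uniform} if, for every $S\subseteq[n]$ with $|S|\le k$, the law of $\pi_S\coloneqq(\pi(t))_{t\in S}$ is within total variation distance $\gamma$ of its law under $\U$. It is \emph{$k$-wise uniform} if this holds with $\gamma=0$.
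\end{definition}

\subsection{Privacy notions and dominating pairs}
The hockey-stick divergence is $H_\kappa(P\|Q)\coloneqq\sup_A(P(A)-\kappa Q(A))$. It does not increase under post-processing, and
\begin{equation}\label{eq:triangle}
 H_\kappa(P\|Q)\le H_\kappa(P'\|Q')+\TV(P,P')+\kappa\TV(Q,Q').
\end{equation}
Let $\delta_{P,Q}(\eps)\coloneqq\max\{H_{e^\eps}(P\|Q),H_{e^\eps}(Q\|P)\}$. The \emph{privacy profile} $\delta_{\Sh_\Pi(M)}(\eps)$ is the supremum of this quantity over the output laws on adjacent datasets.

A pair $(P,Q)$ \emph{dominates} $(P',Q')$ if one randomized map takes $P$ to $P'$ and $Q$ to $Q'$. This is equivalent to the definition by hockey-stick divergences \cite[Lemma~2.5]{FS26}. The pair dominates $M$ if it dominates every $(M(x,v),Q_v)$. In that case revealing $\pi$ gives the \emph{unamplified} bound $\delta_{\Sh_\Pi(M)}\le\delta_{P,Q}$ for every sampler.

The Gaussian mechanism is $M(x,v)=\Nrm(f_v(x),\sigma^2I)$, for arbitrary $f_v$ with $\|f_v(x)\|_2\le1$ and $f_v(\bot)=0$. It is dominated by the \emph{Gaussian pair} $(\Nrm(1,\sigma^2),\Nrm(0,\sigma^2))$ \cite[Claim~2.6]{FS26}.

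\subsection{The threshold of a pair}
Let $L$ be the $Q$-density of the absolutely continuous part of $P$, and let $\ell$ be its quantile function under $Q$. We define $p_*$ and the \emph{threshold} $\eta$ by \eqref{eq:pstar}, with $0/0=0$.

\begin{definition}[Antithetic algorithm]
On $(0,1)\cup\{+,-\}$, let $Q_0$ be uniform on $(0,1)$. Let $P_+$ and $P_-$ have densities $\ell(u)$ and $\ell(1-u)$ on $(0,1)$, with their remaining mass at $+$ and $-$, respectively. The \emph{antithetic algorithm} $M_*$ has domain $\{\pm1\}$, ignores the view, and responds with $P_\pm$ to $\pm1$ and with $Q_0$ to $\bot$.
\end{definition}

Both pairs $(P_\pm,Q_0)$ have the same hockey-stick divergences as $(P,Q)$, so $(P,Q)$ dominates $M_*$.

For the Gaussian pair, the substitution $u=\Phi(y/\sigma)$, with $\Phi$ the standard normal distribution function, identifies $M_*$ with the Gaussian mechanism for $f(\pm1)=\pm1$. With $Z\sim\Nrm(0,1)$ we get
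\begin{equation}\label{eq:gauss}
 p_*=e^{-1/(2\sigma^2)}\,\E\Bigl[\frac1{\cosh(Z/\sigma)}\Bigr],
 \qquad e^{-1/\sigma^2}\le p_*\le e^{-1/(2\sigma^2)}.
\end{equation}
The inequalities follow from $1\le\cosh s\le e^{s^2/2}$ and Jensen's inequality. A Taylor expansion gives $\eta=\sigma^{-2}+O(\sigma^{-4})$.

For the randomized response pair of pure $\eps_0$-DP, $L$ equals $e^{\eps_0}$ with probability $q=1/(1+e^{\eps_0})$ and $e^{-\eps_0}$ otherwise. Thus
\[
 p_*=\frac{2q}{\cosh\eps_0}+(1-2q)e^{-\eps_0}.
\]
This gives $\eta=(1+o(1))\eps_0^2$ as $\eps_0\to0$, and $p_*=(1+o(1))e^{-\eps_0}$ as $\eps_0\to\infty$.

\section{From bounded independence to uniform shuffling}
In this section we show that approximate uniformity of slightly more than $\eta n$ entries suffices.

\begin{theorem}[Approximate marginals]\label{thm:upper}
Given an algorithm $M$ dominated by a pair with threshold $\eta$, if $\Pi$ is $(k,\gamma)$-uniform, then for every dataset $\ds$,
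\[
 \TV\bigl(\Sh_\Pi(M;\ds),\Sh_\U(M;\ds)\bigr)\le\xi\coloneqq\sqrt{\gamma+\PP(\Bin(n,\eta)>k)}.
\]
Consequently $\delta_{\Sh_\Pi(M)}(\eps)\le\delta_{\Sh_\U(M)}(\eps)+(1+e^\eps)\xi$ for every $\eps\ge0$.
\end{theorem}

For comparison, suppose that $M(x,v)\ge pQ_v$ for all $x,v$, as in \cite[Lemma~3.2]{FS26}. The output can then be simulated from $(S,\pi_S)$, where $S$ contains each step independently with probability $1-p$. This is the clone argument from the introduction. We replace the simulation by a comparison of second moments, which holds already at rate $\eta$. The case of one step is proved in Appendix~\ref{app:step}.

\begin{lemma}[One step]\label{lem:step}
Given a pair with threshold $\eta$ that dominates $(W_j,Q')$ for every $j\in[n]$, a random index $X\in[n]$, and $Y\sim W_X$, every $\psi\colon[n]\to\mathbb R$ satisfies $\Var(\E[\psi(X)\mid Y])\le\eta\Var(\psi(X))$.
\end{lemma}

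\begin{lemma}[Comparison with erasures]\label{lem:erasure}
Let $(\phi,\pi)$ be a bounded real random variable and a permutation, with any joint law. Let $Y$ be generated from $\pi$ by an algorithm dominated by a pair with threshold $\eta$. If $S$ is independent of these variables and contains each step independently with probability $\eta$, then
\[
 \E\bigl[\E[\phi\mid Y]^2\bigr]\le\E\bigl[\E[\phi\mid S,\pi_S]^2\bigr].
\]
\end{lemma}
\begin{proof}
Let $E_t=\pi(t)$ for $t\in S$ and $E_t=*$ otherwise. Fix $t$ and condition throughout on $C=(Y_{<t},E_{>t})$. The view at step $t$ is now fixed, and $Y_t$ is independent of $\phi$ given $\pi(t)$. With $\psi\coloneqq\E[\phi\mid C,\pi(t)]$, Lemma~\ref{lem:step} gives
\[
 \E\bigl[\E[\phi\mid C,Y_t]^2\bigm|C\bigr]
 \le\E[\psi\mid C]^2+\eta\Var(\psi\mid C)
 =\E\bigl[\E[\phi\mid C,E_t]^2\bigm|C\bigr].
\]
Average over $C$ and chain these inequalities for $t=n,n-1,\ldots,1$.
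\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b$ be a uniform sign, and draw $\pi$ from $\Pi$ if $b=1$ and from $\U$ otherwise. For any observation $O$, the total variation distance between its laws given $b=1$ and $b=-1$ is $\E|\E[b\mid O]|$. By Jensen's inequality and Lemma~\ref{lem:erasure},
\[
 \bigl(\E|\E[b\mid Y]|\bigr)^2\le\E\bigl[\E[b\mid S,\pi_S]^2\bigr]\le\E|\E[b\mid S,\pi_S]|\le\gamma+\PP(|S|>k).
\]
The bound on the profile follows from \eqref{eq:triangle}.
\end{proof}

By \eqref{eq:triangle}, every hockey-stick divergence grows by at most $(1+\kappa)\xi$. This is the hypothesis of \cite[Lemma~3.4]{FS26}, which turns a dominating pair for $\Sh_\U(M)$ into one for $\Sh_\Pi(M)$. The accountant of \cite{FS26} therefore applies to independent passes drawn from $\Pi$.

\section{A stronger bound for exact marginals}
In this section we show that exact uniformity can suffice well below $\eta n$.

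\begin{theorem}[Exact marginals]\label{thm:exact}
Given an integer $d\ge1$ and an algorithm $M$ dominated by a pair with $P\ll Q$, $\chi\coloneqq\E_Q[L^2]<\infty$ and $\eta\le1/8$, if $\Pi$ is $2d$-wise uniform with $2d\le n$, then for every dataset $\ds$,
\[
 \TV\bigl(\Sh_\Pi(M;\ds),\Sh_\U(M;\ds)\bigr)\le2n\,\chi^{n/2}(8\eta)^{d/2}.
\]
\end{theorem}

Let $V_j$ be the span of the functions of $\pi$ that depend on at most $j$ entries. Norms and projections are taken in $L^2(\U)$. We first approximate acceptance probabilities by functions in $V_{d-1}$ under $\U$, and then transfer the approximation to $\Pi$. The first step uses the following estimate, proved in Appendix~\ref{app:spectral}.

\begin{lemma}[Erasures suppress high degrees]\label{lem:spectral}
Given $\eta\le1/8$, $d\in[n]$, $\pi\sim\U$ and $S$ as in Lemma~\ref{lem:erasure}, if $\phi\perp V_{d-1}$, then $\E[\E[\phi(\pi)\mid S,\pi_S]^2]\le(8\eta)^d\|\phi\|^2$.
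\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix an output event $A$. For a view $v$, let $F_v(\pi)$ be the probability that the run continued from $v$ under $\pi$ ends in $A$. Let $\bar F_v$ be its projection onto $V_{d-1}$, and put $R_v\coloneqq F_v-\bar F_v$ and $\alpha\coloneqq(8\eta)^{d/2}$.

The algorithm that first outputs $v$ regardless of the data and then follows $M$ is dominated by $(P,Q)$. Let $Y'$ be its output under $\U$. Lemmas~\ref{lem:erasure} and~\ref{lem:spectral} give
\[
 \|R_v\|^2=\E[R_vF_v]=\E[R_v(\pi)\mathbf 1_A(Y')]
 \le\bigl(\E[\E[R_v(\pi)\mid Y']^2]\bigr)^{1/2}\le\alpha\|R_v\|.
\]
Hence $\|R_v\|\le\alpha$ for every $v$.

For $v$ of length $t<n$, let $L_v(y;\pi)$ be the density of $M(x_{\pi(t+1)},v)$ with respect to $Q_v$. By domination its second moment under $Q_v$ is at most $\chi$. Define
\[
 G_v(\pi)\coloneqq\E_{y\sim Q_v}\bigl[L_v(y;\pi)\bar F_{vy}(\pi)\bigr]-\bar F_v(\pi).
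\]
Since $L_v$ depends on one entry of $\pi$, we have $G_v\in V_d$. Since $F_v=\E_y[L_vF_{vy}]$, we also have $G_v=R_v-\E_y[L_vR_{vy}]$. Cauchy--Schwarz in $y$ then gives $\|G_v\|\le\alpha+\alpha\sqrt\chi\le2\alpha\sqrt\chi$. As $G_v^2\in V_{2d}$, its mean is the same under $\Pi$ and $\U$, so
\begin{equation}\label{eq:G}
 \E_{\pi\sim\Pi}[G_v(\pi)^2]\le4\alpha^2\chi\qquad\text{for every }v.
\end{equation}

For a complete view $v$, the function $\bar F_v$ is the constant $\mathbf 1_A(v)$. Telescoping along the run of $M$ therefore gives, for every $\pi$,
\[
 F_\emptyset(\pi)-\bar F_\emptyset(\pi)=\sum_{t=0}^{n-1}\E\bigl[G_{Y_{\le t}}(\pi)\bigm|\pi\bigr].
\]
Let $\nu_t$ be the law of the first $t$ responses on the all-null dataset, which does not depend on $\pi$. Given $\pi$, the density of $Y_{\le t}$ with respect to $\nu_t$ has second moment at most $\chi^t$, by integrating one step at a time. By Cauchy--Schwarz and \eqref{eq:G}, the $\Pi$-mean of the $t$-th summand is at most
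\[
 \chi^{t/2}\bigl(\E_{v\sim\nu_t}\E_{\pi\sim\Pi}[G_v(\pi)^2]\bigr)^{1/2}\le2\alpha\chi^{n/2}
\]
in absolute value. Finally, $\E_\Pi\bar F_\emptyset=\E_\U\bar F_\emptyset=\E_\U F_\emptyset$. Thus $|\E_\Pi F_\emptyset-\E_\U F_\emptyset|\le2n\alpha\chi^{n/2}$, and $A$ was arbitrary.
\end{proof}

\section{Matching lower bounds}
In this section we construct samplers that give essentially no amplification. They encode the step of the distinguished element in the order of the other elements. The code is hidden from any $k$ entries of the permutation, but it can be read from the $n$ noisy responses.

\begin{theorem}[No amplification below the threshold]\label{thm:lower}
For every $\zeta\in(0,1)$ there are $c,C>0$ with the following property. Given $n\ge2$ and a pair $(P,Q)$ with threshold $\eta$, if $\eta n\ge C\ln n$, then each of the following classes contains a sampler $\Pi$ with
\[
 \delta_{\Sh_\Pi(M_*)}(\eps)\ge\delta_{P,Q}(\eps)-e^{\eps-c\eta n}\qquad\text{for all }\eps\ge0.
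\]
\begin{enumerate}
\item The $(k,e^{-c\eta n})$-uniform samplers, for $1\le k\le(1-\zeta)\eta n$.
\item The $k$-wise uniform samplers, for $1\le k\le\eta n/(100\ln(e/\eta))$.
\end{enumerate}
\end{theorem}

Let $m\coloneqq n-1$, and let $\Sigma\subseteq\{\pm1\}^m$ consist of the vectors with exactly $\lfloor m/2\rfloor$ positive entries, so that $|\Sigma|\ge2^m/n$. A \emph{$(k,\gamma,\theta)$-code} is a random pair $(D,A)$, taking finitely many values, of a distribution $D$ on $\Sigma$ and a set $A$ of response sequences of length $m$, such that:
\begin{enumerate}
\item[(i)] for every value of $D$, any $k$ coordinates are within total variation distance $\gamma$ of those of a uniform element of $\Sigma$;
\item[(ii)] if $z\sim D$ and $y_t\sim P_{z_t}$ independently, then $\PP(y\notin A)\le\theta$, on average over the code;
\item[(iii)] for every fixed $y$, $\PP(y\in A)\le\theta$.
\end{enumerate}

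\begin{lemma}[From codes to samplers]\label{lem:code}
Given a $(k,\gamma,\theta)$-code, there is a $(k,\gamma)$-uniform sampler $\Pi$ with $\delta_{\Sh_\Pi(M_*)}(\eps)\ge\delta_{P,Q}(\eps)-2n\theta e^\eps$ for all $\eps\ge0$.
\end{lemma}
\begin{proof}
Let the first $m$ entries of the dataset form a vector in $\Sigma$, and let the last, distinguished entry be $+1$ or $\bot$. Take independent copies $(D_j,A_j)$, $j\in[n]$, of the code. The sampler places the distinguished element at a uniform step $J$ and draws $z\sim D_J$. It then orders the other elements uniformly, subject to their signs spelling $z$. If every $D_j$ were uniform on $\Sigma$, this would be $\U$. Given $J$ and $z$, the law of $\pi_S$ depends on at most $|S|$ coordinates of $z$, determined by $J$ and $S$. Hence (i) makes the sampler $(k,\gamma)$-uniform.

Let $Y_{-j}$ be the output with its $j$-th response deleted. Let $\hat J$ be the least $j$ with $Y_{-j}\in A_j$, or $1$ if there is none. Given $J$, the output is independent of $A_j$ for $j\ne J$. By (ii) and (iii), $\PP(\hat J\ne J)\le n\theta$ on each of the two datasets, on average over the codes. Fix codes for which the two error probabilities sum to at most $2n\theta$. The response $Y_J$ has law $P_+$ on one dataset and $Q_0$ on the other, and $Y_{\hat J}$ is a post-processing of the output. The claim follows from \eqref{eq:triangle}, applied in both directions.
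\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:code} it suffices to construct codes with errors $e^{-\Omega(\eta n)}$. Implicit constants depend only on $\zeta$. Taking $C$ large makes $n$ large and absorbs all factors polynomial in $n$.

Let $W\coloneqq(P_++P_-)/2$, and write $P_\pm=(1\pm r)W$ with $|r|\le1$ everywhere. Then $\int(1-r^2)\,dW=p_*$ by \eqref{eq:pstar}, so $\int r^2\,dW=\eta$. For $0<\rho\le1/2$ and $w\in\{\pm1\}^m$, define
\[
 \Gamma_w(y)\coloneqq\prod_{t=1}^m\bigl(1+\rho w_tr(y_t)\bigr).
\]
For each fixed $y$, this has mean $1$ over uniform $w$. We will also use $|\ln(1+\rho s)|\le|s|$ for $|s|\le1$.

\paragraph{First claim: the construction.}
Set $\rho^2\coloneqq\zeta/4$, $T\coloneqq\rho^2\eta m/2$ and $\Delta\coloneqq\zeta T/8=\Theta(\eta n)$. The function $h(s)\coloneqq\frac12\sum_\pm(1\pm s)\ln(1\pm s)$ satisfies $s^2/2\le h(s)\le(1+s^2)s^2/2$ on $[-1,1]$, by its power series. Since $n/m\le1+\zeta/4$ for large $n$,
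\begin{equation}\label{eq:gap}
 k\,h(\rho)\le(1-\zeta)(1+\zeta/4)^2\,T\le T-4\Delta,
 \qquad m\int h(\rho r)\,dW\ge T.
\end{equation}
Let $B_w(z)\coloneqq2^{-m}\prod_t(1+\rho w_tz_t)$, a product distribution on $\{\pm1\}^m$. Draw $N\coloneqq\lceil e^{T-2\Delta}\rceil$ independent uniform words $w^1,\ldots,w^N$, and put
\[
 B\coloneqq\frac1N\sum_iB_{w^i},\qquad D\coloneqq B(\,\cdot\mid\Sigma),\qquad
 A\coloneqq\{y:\max_i\Gamma_{w^i}(y)\ge e^{T-\Delta}\}.
\]

We need two tail bounds. Let $w$ be uniform, $z\sim B_w$, and $y_t\sim P_{z_t}$. Given $w_t$, the response $y_t$ has law $(1+\rho w_tr)W$. For $|S|=k$ and $u\in\{\pm1\}^S$, write $\Lambda_w(u)\coloneqq\prod_{t\in S}(1+\rho w_tu_t)$. Both $\ln\Lambda_w(z_S)$ and $\ln\Gamma_w(y)$ are sums of independent terms bounded by $1$, with total variance at most $\eta n$. Their means are the two left-hand sides in \eqref{eq:gap}. Bernstein's inequality gives a $\tau=e^{-\Omega(\eta n)}$ with
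\begin{equation}\label{eq:tails}
 \PP\bigl(\Lambda_w(z_S)>e^{T-3\Delta}\bigr)\le\tau,
 \qquad\PP\bigl(\Gamma_w(y)<e^{T-\Delta}\bigr)\le\tau.
\end{equation}

\paragraph{First claim: uniformity.}
Fix $S$ of size $k$. Let $g_w(u)\coloneqq B_w(z_S=u,\ z\in\Sigma)$, $g\coloneqq\E_wg_w$, and $\hat g\coloneqq\frac1N\sum_ig_{w^i}$. After normalization, $g$ and $\hat g$ are the $S$-marginals of the uniform distribution on $\Sigma$ and of $D$. Since $2^kg_w(u)\le\Lambda_w(u)$ and $\E_w\Lambda_w(u)=1$, the variable
\[
 X_w(u)\coloneqq2^kg_w(u)\,\mathbf 1\{\Lambda_w(u)\le e^{T-3\Delta}\}
\]
has second moment at most $e^{T-3\Delta}$.

An average of $N$ independent copies of a nonnegative variable $X$ falls more than $a$ below its mean with probability at most $\exp(-Na^2/(2\E X^2))$ \cite{Mau03}. For $X_w(u)$ and $a\coloneqq e^{-\Delta/3}$, this is at most $\exp(-e^{\Delta/3}/2)$. By Hoeffding's inequality, the event $B(\Sigma)>2^{-m}|\Sigma|+a$ obeys the same bound. There are at most $3^m$ pairs $(S,u)$, so with probability at least $1/2$ none of these deviations occurs. Our code is $(D,A)$ conditioned on this good event.

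On the good event, the first bound in \eqref{eq:tails} gives $\sum_u[g(u)-\hat g(u)]_+\le a+\tau$ for every $S$. The total mass of $\hat g$ exceeds that of $g$ by at most $a$, and so $\|g-\hat g\|_1\le3a+2\tau$. The mass of $g$ is at least $1/n$. Normalizing therefore proves (i) with $\gamma=n(3a+2\tau)=e^{-\Omega(\eta n)}$. We also obtain $B(\Sigma)\ge1/(2n)$, and hence $D\le2nB$.

\paragraph{First claim: decoding.}
Conditioning on the good event at most doubles probabilities. By $D\le2nB$ and the second bound in \eqref{eq:tails}, the probability in (ii) is at most $4n\tau$. By Markov's inequality and a union bound, the probability in (iii) is at most $2Ne^{\Delta-T}\le4e^{-\Delta}$.

\paragraph{Second claim.}
The $k$-wise marginals of a distribution on $\Sigma$ are determined by the means of the nonconstant multilinear monomials of degree at most $k$. By Carath\'eodory's theorem, some distribution with the same $k$-wise marginals as the uniform one on $\Sigma$ is supported on at most
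\[
 \sum_{j\le k}\binom mj\le(en/k)^k\le e^{\eta n(2+\ln100)/100}\le e^{\eta n/10}
\]
points of $\Sigma$. Let $D$ be its image under a uniformly random permutation of the coordinates. Then (i) holds with $\gamma=0$. Take $\rho=1/2$ and
\[
 A\coloneqq\{y:\Gamma_z(y)\ge e^{\eta n/5}\text{ for some $z$ in the support of }D\}.
\]
The image of each support point is uniform on $\Sigma$, so $\E\,\Gamma_z(y)\le n$ for each fixed $y$. The probability in (iii) is thus at most $ne^{-\eta n/10}$.

For (ii), the reflection that exchanges $P_+$ and $P_-$ negates $r$. The law of $z_tr(y_t)$ therefore does not depend on $z_t$, and averaging over the two signs shows that its first and second moments both equal $\eta$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, the mean of $\ln\Gamma_z(y)$ is at least $\eta m/4\ge0.22\,\eta n$. Its terms are independent and bounded by $1$, with total variance at most $\eta n$. Bernstein's inequality gives $\PP(y\notin A)\le e^{-\Omega(\eta n)}$.
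\end{proof}

\section{Tight bounds for the Gaussian mechanism}
In this section we combine the three bounds for the Gaussian pair $(P,Q)$. Call a sampler \emph{$\delta$-faithful} if, for every Gaussian mechanism of scale $\sigma$ and every dataset, its output is within total variation distance $\delta$ of the output under $\U$. Call it \emph{$\delta$-unamplified} if the one-dimensional mechanism with $f(\pm1)=\pm1$ has privacy profile at least $\delta_{P,Q}(\eps)-e^\eps\delta$ for all $\eps\ge0$.

\begin{theorem}[Gaussian thresholds]\label{thm:gauss}
For every $\zeta\in(0,1)$ there is a $C>0$ with the following property. Given $n\ge2$, $k\in[n]$, $\sigma>0$, $\delta\in(0,1/2]$, and $\eta=1-p_*$ from \eqref{eq:gauss}, if $\eta n\ge C\ln(n/\delta)$, then:
\begin{enumerate}
\item For $k\ge(1+\zeta)\eta n$, every $(k,\delta^2/2)$-uniform sampler is $\delta$-faithful. For $k\le(1-\zeta)\eta n$, some $(k,\delta^2/2)$-uniform sampler is $\delta$-unamplified.
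\item Suppose $\sigma\ge4$ and let $k_0\coloneqq n/(\sigma^2\ln\sigma)$. For $k\ge9k_0$, every $k$-wise uniform sampler is $\delta$-faithful. For $k\le k_0/1200$, some $k$-wise uniform sampler is $\delta$-unamplified.
\end{enumerate}
\end{theorem}
\begin{proof}
For large $C$, both the Chernoff bound $e^{-\zeta^2\eta n/3}$ and the error $e^{-c\eta n}$ of Theorem~\ref{thm:lower} are at most $\delta^2/2$. The first claim then follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

For $\sigma\ge4$, \eqref{eq:gauss} gives $1/(3\sigma^2)\le\eta\le1/\sigma^2$. Hence $\ln(e/\eta)\le4\ln\sigma$, and Theorem~\ref{thm:lower} covers $k\le k_0/1200$. For the upper bound, we have $\chi=e^{1/\sigma^2}$ and $8\eta\le\sigma^{-1/2}$. The hypothesis gives $n/\sigma^2\ge C\ln(n/\delta)$, so $\sigma^2\le n$ and $k_0\ge1$. Thus $k\ge9k_0$ implies $d\coloneqq\lfloor k/2\rfloor\ge4k_0$. The bound of Theorem~\ref{thm:exact} is then at most $2ne^{n/(2\sigma^2)}\sigma^{-k_0}=2ne^{-n/(2\sigma^2)}\le\delta$.
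\end{proof}

By \eqref{eq:triangle}, a $\delta$-faithful sampler inherits any $(\eps,\delta)$ guarantee of the uniform shuffle with $\eps\le1$, with $5\delta$ in place of $\delta$. In the regime of \cite[Theorem~4.1]{FS26}, crossing the threshold therefore takes the worst-case guarantee from that of a single Gaussian step to $\eps=O(\sqrt{\ln(1/\delta)}/(\sigma\sqrt n))$.

\section*{AI Usage}
The results and text of this paper were produced by an AI model. The proofs have not been formally verified.

\appendix
\section{Proof for Section 3}\label{app:step}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
We may assume $\E\psi(X)=0$. The distributions on $[n]$ under which $\psi$ has mean zero form a polytope whose vertices have at most two support points. Write the law of $X$ as a mixture of vertices. Revealing the vertex can only increase $\E[\E[\psi(X)\mid Y]^2]$, and $\E[\psi(X)^2]$ is linear in the law of $X$. It therefore suffices to treat two points, with probabilities $\beta,1-\beta\in(0,1)$ and response laws $A,B$.

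Let $m_\beta(a,b)\coloneqq ab/(\beta a+(1-\beta)b)$, with $m_\beta(0,0)=0$. Bayes' rule gives
\[
 \E\Var(\psi(X)\mid Y)=\Var(\psi(X))\int m_\beta(A,B),
\]
where the integral is over densities with respect to any dominating measure. We must show that it is at least $p_*$. The weighted harmonic mean $m_\beta$ is continuous, nondecreasing, concave and homogeneous of degree one. It is also supermodular, since $\partial_a\partial_bm_\beta=2\beta(1-\beta)ab/(\beta a+(1-\beta)b)^3\ge0$.

Take a randomized map sending $(P,Q)$ to $(A,Q')$, and apply it to $\omega\sim Q$ to obtain $y\sim Q'$. With $L_1\coloneqq L(\omega)$, the inequality $P\ge LQ$ gives $A\ge\E[L_1\mid y]\,Q'$. Construct $L_2$ from $B$ in the same way, and make $L_1,L_2$ conditionally independent given a common $y$. Monotonicity and Jensen's inequality give
\[
 \int m_\beta(A,B)\ge\E\,m_\beta\bigl(\E[L_1\mid y],\E[L_2\mid y]\bigr)\ge\E\,m_\beta(L_1,L_2).
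\]
Both $L_1$ and $L_2$ have quantile function $\ell$. Among couplings with fixed marginals, the oppositely ordered one minimizes the mean of a continuous supermodular function \cite{CSS76}. The required integrability holds because $0\le m_\beta(a,b)\le a+b$. The last expectation is therefore at least $\int_0^1m_\beta(\ell(u),\ell(1-u))\,du$. This integral is convex in $\beta$ and invariant under $\beta\mapsto1-\beta$. It is minimized at $\beta=1/2$, where it equals $p_*$.
\end{proof}

\section{Proof for Section 4}\label{app:spectral}
We use Schur's lemma and the branching rule for the symmetric group \cite{Sag01}. For a partition $\lambda$, let $f^\lambda$ be the number of standard Young tableaux of shape $\lambda$, which is the dimension of the corresponding irreducible representation.

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
For fixed $S$, the map $\phi\mapsto\E[\phi\mid\pi_S]$ is the orthogonal projection that averages $\phi(\pi\tau)$ over the permutations $\tau$ fixing $S$ pointwise. Let $K_s$ be the average of these projections over $|S|=s$, and let $K\coloneqq\E K_s$ for $s\sim\Bin(n,\eta)$. We need to bound $\langle\phi,K\phi\rangle$.

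The operator $K_s$ is convolution with a class function, so it acts on the $\lambda$-isotypic component of $L^2(\U)$ as a scalar $c_s(\lambda)$. Taking traces, $c_s(\lambda)f^\lambda$ is the dimension of the space of $S_{n-s}$-invariant vectors in the representation $\lambda$. By the branching rule, this is the number of standard tableaux of shape $\lambda$ with $1,\ldots,n-s$ in the first row.

Put $j\coloneqq n-\lambda_1$. Then $c_s(\lambda)>0$ exactly when $s\ge j$. The components with $j<d$ thus lie in the range of $K_{d-1}$, which is contained in $V_{d-1}$. Hence $\phi$ has only components with $j\ge d$. It remains to show that $\E c_s(\lambda)\le(8\eta)^j$. We use the identity $\E\binom sj=\binom nj\eta^j$.

If $j>n/3$, then $c_s(\lambda)\le\mathbf 1\{s\ge j\}\le\binom sj$, and so $\E c_s(\lambda)\le2^n\eta^j\le(8\eta)^j$.

If $j\le n/3$, let $\bar\lambda$ be $\lambda$ without its first row. In a tableau counted above, the $j$ entries below the first row are among the $s$ largest, so there are at most $\binom sjf^{\bar\lambda}$ such tableaux. Conversely, $f^\lambda\ge\binom{n-j}jf^{\bar\lambda}$. Indeed, $\lambda_2\le j$, so after placing $1,\ldots,j$ in the first row we may arrange any $j$ of the remaining entries as a standard tableau below it. Therefore
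\[
 \E c_s(\lambda)\le\eta^j\binom nj\Big/\binom{n-j}j=\eta^j\prod_{i=0}^{j-1}\frac{n-i}{n-j-i}\le(2\eta)^j.\qedhere
\]
\end{proof}

\end{document}
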